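# The Price of FDR Control in Fully Invested Sparse Index Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machkour, Palomar, and Muma build sparse tracking portfolios by selecting stocks under false discovery rate (FDR) control and investing the whole budget in them. We determine how accurate any such method can be in the linear model with Gaussian noise of variance $\sigma^2$. Suppose that the index has at most $s$ constituents among $p$ stocks, with $s$ large, and that $n$ days are observed. For returns of bounded scale with a nondegenerate covariance, FDR control forces a worst-case excess tracking variance of order at least $\sigma^2s^2\log^2(ep/s)/(n\log p)$. This is quadratic in $s$, whereas the usual sparse regression rate is linear. In a homogeneous Gaussian one-factor market, we find the sharp sample size below which no fully invested portfolio controls the FDR, and the asymptotically exact minimax error above it. These sharp results hold for known $\sigma$ and polynomially bounded $n$, both when $p^\beta\le s=o(p)$ and $\sigma^2s\to\infty$ and when $s=p$ and $\sigma^2p$ is bounded away from zero.

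## I. Introduction

A sparse tracking portfolio imitates an index with few stocks [2]. In [1], its size is set by a target level $\alpha$ for the false discovery rate (FDR) [3]. A dependency-aware *T-Rex* selector [4], [5] picks the stocks, and a quadratic program distributes the budget among them. The evidence for the accuracy of this scheme is a backtest. We ask how much accuracy could be guaranteed if both steps were replaced by the best possible ones.

The closest earlier results do not answer this question, because they

1. concern estimation without a budget constraint, where FDR control is compatible with the minimax rate [6], [7], and even excluding all false positives only turns $s\log(p/s)$ into $s\log p$ [7],
2. measure missed discoveries instead of prediction error [8], [9], or
3. bound the error rate conditional on making a discovery, in mixture models for independent tests [10].

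The budget constraint changes the rate. Consider an index with one large constituent and a long tail of small ones, which have total weight $m$ and cannot be identified individually. An FDR-controlling method must often confine itself to the large stock. The missing weight then has to be invested there. The small errors thus add up before they are squared, and the loss is $m^2$ instead of $m^2/s$.

We make this precise by

1. proving a finite-sample lower bound of order $\sigma^2s^2\log^2(ep/s)/(n\log p)$ for large $s$ and nondegenerate returns of bounded scale, including those with overlapping correlated groups (Theorem 1),
2. determining the feasibility threshold and the exact minimax constant in a homogeneous Gaussian one-factor market, in the two asymptotic regimes stated in the abstract (Theorem 2), and
3. constructing a polynomial-time method that attains these limits with knowledge of $\sigma$ but not of $s$ (Algorithm 1).

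Several ingredients have precedents. Revealing the other coordinates is a standard device in lower bounds (e.g., [7]). The signal level $\sqrt{2\log p}-\sqrt{2\log s}$ is the boundary of the maximum test [11]. Lemma 2 uses a second-moment identity of Reeves, Xu, and Zadik and an entropy argument similar to theirs [12]. Algorithm 1 borrows null-proportion adjustment [13] and one-step debiasing [14].

*Organization*: Section II formalizes the problem. Section III states and proves the limits. Section IV compares them with tracking without FDR control, and Section V concludes.

## II. The FDR-Controlled Tracking Problem

As in [1], the index returns $y\in\mathbb R^n$ and the stock returns $X=[x_1\cdots x_p]$ satisfy
$$y=Xw+\sigma\epsilon .$$
We take $\sigma>0$ and $\epsilon\sim\mathcal N(0,I_n)$ independent of $X$. The weights belong to
$$\Delta_s:=\{w\ge0:\ \mathbf 1^\top w=1,\ |\operatorname{supp}w|\le s\}.$$
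Stocks in $\mathcal A:=\operatorname{supp}w$ are *active*, and the others are *null*.

A *tracker* is a possibly randomized map from $(X,y)$ to a set $\widehat{\mathcal A}$ and a portfolio $\widehat w\in\Delta_p$ supported in $\widehat{\mathcal A}$. Thus every stock held counts as selected, and $\widehat{\mathcal A}\neq\varnothing$. A tracker is *$\alpha$-valid* if
$$\mathrm{FDR}:=\mathbb E_w[\mathrm{FDP}]\le\alpha\quad\text{for all }w\in\Delta_s,\qquad \mathrm{FDP}:=|\widehat{\mathcal A}\setminus\mathcal A|/|\widehat{\mathcal A}|.$$

Let $\Sigma$ be the covariance of the stock returns on a new day. On that day, the difference between the portfolio and index returns has variance $\sigma^2+\mathrm{TE}$, where
$$\mathrm{TE}:=(\widehat w-w)^\top\Sigma(\widehat w-w).$$
We study
$$\mathcal R_\alpha:=\inf_{\alpha\text{-valid trackers}}\ \sup_{w\in\Delta_s}\mathbb E_w[\mathrm{TE}],$$
with $\mathcal R_\alpha=\infty$ if no $\alpha$-valid tracker exists.

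The sharp results concern the *market model*
$$x_j=f+z_j,\qquad j=1,\dots,p.$$
Here $Z=[z_1\cdots z_p]$ has independent standard normal entries, and the market return $f$ is independent of $(Z,\epsilon)$. The factor cancels between fully invested portfolios, so $\mathrm{TE}=\|\widehat w-w\|^2$ in this model.

Throughout, $\alpha\in(0,1)$ is fixed, $\ell:=\log p$, $\|\cdot\|$ is the Euclidean norm, and $\bar\Phi$ is the standard normal tail function. We also write
$$q(c,u):=\frac{1-c}{1-c+ce^u}.$$
This is the posterior null probability of a stock that is active with prior probability $c$ and has log-likelihood ratio $u$.

## III. Proposed: Limits of FDR-Controlled Index Tracking

### A. Index Design and a General Lower Bound

Fix $c\in(0,1)$, $m\in(0,1]$, and an integer $B\ge1$. Split $\{1,\dots,p-1\}$ into $B$ blocks whose sizes differ by at most one. Draw independent $S_j\sim\mathrm{Bernoulli}(c)$ for $j<p$, and let $N_b$ be their sum over block $b$. Define a random index by
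$$w_p:=1-m,\qquad w_j:=\frac{mS_j}{BN_b}\quad(j\text{ in block }b),\tag{1}$$
with $0/0:=0$.

Let $\mathcal F_b$ be generated by $X$ and the counts $(N_{b'})_{b'\ne b}$, and in the market model also by $f$. Put
$$Y_b:=\sigma\epsilon+\sum_{i\notin\text{block }b}w_ix_i,\qquad \psi_b:=\mathbb E[\epsilon\mid Y_b,\mathcal F_b]/\sigma .$$
For $B=1$, we simply have $\psi_b=\epsilon/\sigma$. If $N_b\ge2$, let $\bar x_b$ be the mean of the active columns in block $b$. For active $j$ in that block, set
$$h_j:=\frac{m\,(x_j-\bar x_b)}{B(N_b-1)},\qquad u_j:=\psi_b^\top h_j+\frac{\|h_j\|^2}{2\sigma^2}.$$
Changing $S_j$ from one to zero subtracts exactly $h_j$ from $Xw$.

**Lemma 1 (Weak evidence forces a large error).** Let $a,u>0$ and $q:=q(c,u)$. Suppose that the following event $\mathcal E$ has probability at least $1-\eta$: $w\in\Delta_s$, all $N_b\ge2$, and every active $j<p$ has $w_j\le a$ and $u_j\le u$. Then every $\alpha$-valid tracker satisfies
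$$\sup_{w\in\Delta_s}\mathbb E_w\|\widehat w-w\|^2\ge m^2\Big(1-\frac{\alpha+3\eta}{q}\Big)-2ma.\tag{2}$$
If $m=1$ and $\alpha<q-2\eta$, no $\alpha$-valid tracker exists.

*Proof.* Let $\varphi$ be the density of $Y_b$ given $\mathcal F_b$, which is a Gaussian mixture. For every vector $h$, Jensen's inequality gives
$$\frac{\varphi(Y_b+h)}{\varphi(Y_b)}=\mathbb E\big[e^{-\epsilon^\top h/\sigma-\|h\|^2/(2\sigma^2)}\,\big|\,Y_b,\mathcal F_b\big]\ge e^{-\psi_b^\top h-\|h\|^2/(2\sigma^2)}.$$
For $j$ in block $b$, let $\pi_j$ be the probability of $S_j=1$ given $\mathcal F_b$, $y$, the tracker's randomness, and the other $S_i$ in block $b$. If $j$ is active and $N_b\ge2$, Bayes' rule yields
$$\frac{\pi_j}{1-\pi_j}=\frac c{1-c}\cdot\frac{\varphi(Y_b)}{\varphi(Y_b+h_j)}\le\frac{ce^{u_j}}{1-c}.$$
Hence, on $\mathcal E$, every active $j<p$ has $\pi_j\le1-q$.

Write $R:=|\widehat{\mathcal A}|$ and $T:=\widehat{\mathcal A}\setminus\{p\}$. Both are measurable with respect to the information that defines each $\pi_j$. Therefore
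$$\mathbb E\sum_{j\in T}\frac{S_j}R\le\eta+\mathbb E\sum_{j\in T}\frac{S_j\mathbf 1\{\pi_j\le1-q\}}R\le\eta+(1-q)\,\mathbb E\frac{|T|}R.\tag{3}$$
Validity gives $\mathbb E[\mathrm{FDP}]\le\alpha+\eta$ under (1). Also, $\mathrm{FDP}\ge\sum_{j\in T}(1-S_j)/R$, so (3) implies $q\,\mathbb E[|T|/R]\le\alpha+2\eta$. Since $|T|/R\ge1-1/R$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal E}/R]\ge1-(\alpha+3\eta)/q.$$

On $\mathcal E$, the budget constraint gives
$$\sum_{j\in\widehat{\mathcal A}}(\widehat w_j-w_j)=\sum_{j\notin\widehat{\mathcal A}}w_j\ge m-aR.$$
By Cauchy–Schwarz, $\|\widehat w-w\|^2\ge(m-aR)_+^2/R\ge m^2/R-2ma$. Integrating over $\mathcal E$ proves (2).

If $m=1$, stock $p$ is null, so (3) gives $\mathbb E[\mathrm{FDP}]\ge q-\eta$. Validity then requires $\alpha\ge q-2\eta$. ∎

**Theorem 1 (General correlation structures).** Let $X$ be fixed or random, and suppose that

- $\max_{i,j}\|x_i-x_j\|\le D\sqrt n$ with probability at least $1-(1-\alpha)/50$, and
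- $v^\top\Sigma v\ge\lambda_0\|v\|^2$ whenever $\mathbf 1^\top v=0$.

There is an $s_0$ depending only on $\alpha$ such that, for all $n$, $\sigma$, and $s_0\le s\le p$,
$$\mathcal R_\alpha\ge\frac{1-\alpha}4\,\lambda_0m_0^2,\qquad m_0:=\frac{(1-\alpha)\,\sigma s\log(ep/s)}{96\,D\sqrt{n\log p}}.$$
If $m_0\ge1$, no $\alpha$-valid tracker exists.

*Proof.* Take $B=1$, $\theta:=(1-\alpha)/12$, $c:=\theta s/p$, $u:=\log(ep/s)$, and $m:=\min\{1,m_0\}$. By Chebyshev's inequality, $\theta s/2+1\le N_1\le s-1$ with probability tending to one as $s\to\infty$, uniformly in $p$. When this and the bound on $X$ hold, we have $w\in\Delta_s$, and all active $j<p$ satisfy
$$w_j\le a:=\frac{2m}{\theta s},\qquad\frac{\|h_j\|}\sigma\le\frac{2mD\sqrt n}{\theta s\sigma}\le\frac u{4\sqrt\ell}.$$
Given $X$ and $S$, a Gaussian union bound shows that all $\epsilon^\top h_j/\sigma$ are at most $u/2$, except with probability $1/p$. As $u\le\ell$ for $s\ge3$, we get $u_j\le u/2+u^2/(32\ell)\le u$.

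Lemma 1 thus applies with $\eta=(1-\alpha)/50+o(1)$. Moreover, $ce^u/(1-c)\le(1-\alpha)e/11$, so $q\ge(1+\alpha)/2$. For large $s$, the right side of (2) is at least
$$m^2\Big(\frac{1-\alpha}2-6\eta-\frac4{\theta s}\Big)\ge\frac{1-\alpha}4m^2,$$
and $\alpha<q-2\eta$. Both claims follow. ∎

**Remark 1 (Cash and short positions).** Suppose that $\Sigma\succeq\lambda_0(I+\mathbf 1\mathbf 1^\top)$, as with a common market factor. Allow any real $\widehat w$ supported in $\widehat{\mathcal A}$, and allow $\widehat{\mathcal A}=\varnothing$ with $\mathrm{FDP}=0$. For $d=\widehat w-w$, we have $\sum_{j\in\widehat{\mathcal A}}d_j-\mathbf 1^\top d\ge m-aR$ on $\mathcal E$. Cauchy–Schwarz gives $\mathrm{TE}\ge\lambda_0(m-aR)_+^2/(R+1)$. The same proofs, with $\max\{R,1\}$ in the denominators, give the lower bound $(1-\alpha)\lambda_0\min\{1,m_0^2\}/8$ for large $s$.

### B. The Exact Minimax Error

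From now on, we work in the market model and let $p\to\infty$. The quantities $n,s,\sigma$ may depend on $p$, with $n\le p^A$ for a constant $A$. We consider two regimes.

**(S) Sparse index.** Here $p^\beta\le s=o(p)$ for a fixed $\beta\in(0,1)$, and $\sigma^2s\to\infty$. Define
$$\mu_*:=\sqrt{2\log p}-\sqrt{2\log s},\qquad n^*:=\sigma^2s^2\mu_*^2,\qquad\mathcal R^*:=(1-\alpha)\frac{n^*}n.$$

**(U) Unrestricted index.** Here $s=p$ and $\sigma^2p\ge\nu$ for a fixed $\nu>0$, and we set $\beta:=1$. With $\mathcal K:=\{(c,u)\in(0,1)\times(0,\infty):q(c,u)\ge\alpha\}$, define
$$n^*:=\sup_{\mathcal K}\frac{u^2\big(c^2\sigma^2p^2+c(1-c)p\big)}{2\log p},$$
$$\mathcal R^*:=\sup_{\mathcal K}\Big(1-\frac\alpha{q(c,u)}\Big)\frac{c^2u^2\sigma^2p^2}{2n\log p-c(1-c)u^2p}\qquad(n>n^*).$$

**Theorem 2 (Threshold and minimax error).** Assume the market model and (S) or (U). Fix $\xi\in(0,1)$.

(a) If $n\le(1-\xi)n^*$, no $\alpha$-valid tracker exists for large $p$.

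(b) If $n\ge(1+\xi)n^*$, then $\mathcal R_\alpha=(1+o(1))\mathcal R^*$. Algorithm 1, which uses $\sigma$ but not $s$, is $\alpha$-valid for large $p$ and attains this value.

Section III-C proves the lower bounds, and Section III-D proves the upper bound. Constants may depend on $\alpha,\beta,\nu,\xi,A$.

We first record some consequences of the definitions. In (S), $\mu_*\ge\log(p/s)/\sqrt{2\ell}$. In (U), put
$$\lambda:=\frac{\sigma^2p^2}{2n\ell},\qquad\gamma:=\frac p{2n\ell},\qquad m(c,u)^2:=\frac{\lambda c^2u^2}{1-\gamma c(1-c)u^2}.$$
Then $n^*/n=\sup_{\mathcal K}\{\lambda c^2u^2+\gamma c(1-c)u^2\}$. Since $cu^2\le ce^u\le1/\alpha$ on $\mathcal K$ and $\gamma\le\lambda/\nu$, we have $n^*/n\asymp\lambda$. In case (b), all $(c,u)\in\mathcal K$ satisfy
$$1-\gamma c(1-c)u^2\ge\frac\xi{1+\xi},\qquad m(c,u)^2\le\frac{n^*}n.\tag{4}$$
Consequently, in both regimes,
$$n^*\gtrsim\sigma^2s^2/\ell,\qquad\sigma^2s\gtrsim1,\qquad\text{and, in case (b),}\quad\mathcal R^*\asymp n^*/n.\tag{5}$$

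### C. Sharp Lower Bounds

In (U), the unknown small weights act as additional noise. The next lemma shows that, to first order, this noise cannot be filtered out.

**Lemma 2 (Effective noise).** Let $G$ be a matrix with $n$ rows and independent standard normal entries. Let $v$ be a random vector with $\|v\|^2=\omega$ almost surely, and let $G,v,\epsilon$ be independent. Suppose that an independent copy $v'$ satisfies $\mathbb Ee^{\vartheta v^\top v'}\le e^{\kappa\vartheta^2/2}$ for all $\vartheta>0$. Put $Y:=Gv+\sigma\epsilon$ and $\psi:=\mathbb E[\epsilon\mid Y,G]/\sigma$. If $n\to\infty$, $\omega=O(\sigma^2)$, and $n\kappa=o(\sigma^4)$, then
$$\|\psi\|^2=(1+o_P(1))\,\frac n{\sigma^2+\omega}.$$

*Proof.* Let $Y_x:=Gv+\sqrt x\,\epsilon$, and let $h(x)$ be its differential entropy given $G$. The quantity
$$\mathrm{KL}(x):=\tfrac n2\log\big(2\pi e(\omega+x)\big)-h(x)\ge0$$
is the Kullback–Leibler divergence of $(G,Y_x)$ from the law under which $Y_x\sim\mathcal N(0,(\omega+x)I)$ is independent of $G$. It is at most the logarithm of the second moment of the likelihood ratio.

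Given $v$ and $v'$, each row contributes the factor $\int\phi_2(y,y)/\phi_1(y)\,dy$ to that moment. Here $\phi_1$ is the $\mathcal N(0,\omega+x)$ density, and $\phi_2$ is the bivariate normal density with these marginals and correlation $\rho=v^\top v'/(\omega+x)$. The integral equals $1/(1-\rho)$, which is at most $1+(v^\top v')_+/x$. Hence
$$\mathrm{KL}(x)\le\log\mathbb Ee^{n(v^\top v')_+/x}\le\log2+\frac{\kappa n^2}{2x^2}.$$

The Fisher information of $Y_x$ given $G$ is $J(x)=\mathbb E\|\mathbb E[\epsilon\mid Y_x,G]\|^2/x$. It satisfies de Bruijn's identity $h'=J/2$, and it does not increase when independent noise is added [15]. For $x=(1-\eta)\sigma^2$ with fixed $\eta\in(0,1)$, this gives
$$\frac{\eta\sigma^2}2J(\sigma^2)\le h(\sigma^2)-h(x)\le\frac{n\eta\sigma^2}{2(\omega+x)}+\mathrm{KL}(x).$$
The last term is $o(n)$. Letting $\eta\downarrow0$ afterwards yields $\mathbb E\|\psi\|^2=J(\sigma^2)\le(1+o(1))n/(\sigma^2+\omega)$.

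Finally, $\mathbb E[\psi^\top Y]=n$ and $Y\sim\mathcal N(0,(\sigma^2+\omega)I)$. Thus
$$\mathbb E\Big\|\psi-\frac Y{\sigma^2+\omega}\Big\|^2=J(\sigma^2)-\frac n{\sigma^2+\omega}=o\Big(\frac n{\sigma^2+\omega}\Big),$$
and the claim follows from the law of large numbers for $\|Y\|^2$. ∎

*Proof of Theorem 2, lower bounds.* This part does not use $n\le p^A$. A tracker may ignore observations, so in case (a) we can assume $n=\lfloor(1-\xi)n^*\rfloor$. By (5), $n\gtrsim p^\beta/\ell$ in all cases.

*Regime (S).* Fix a small $\theta>0$, and take
$$B=1,\qquad c=(1-\theta)s/p,\qquad m=\min\{1,(1-\theta)^2\sqrt{n^*/n}\}.$$
Then $N_1=(1-\theta+o_P(1))s$. Since $n\gg\ell$, we also have $\max_j\|x_j-\bar x_1\|\le(1+o_P(1))\sqrt n$. With probability tending to one, therefore, $w\in\Delta_s$, and all active $j<p$ have $w_j=O(m/s)$ and $\|h_j\|/\sigma\le(1-\theta/2)\mu_*$.

Because $s\bar\Phi(\sqrt{2\log s})\to0$, a union bound over the active stocks gives, with probability tending to one,
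$$\max_ju_j\le(1-\theta/2)\big(\mu_*\sqrt{2\log s}+\mu_*^2/2\big)=(1-\theta/2)\log(p/s)=:u.$$
Now $ce^u\to0$, so Lemma 1 applies with $q\to1$ and $\eta\to0$. In case (a), $m=1$ for small $\theta$, so no valid tracker exists. In case (b), we get $\mathcal R_\alpha\ge(1-\theta)^4(1-\alpha-o(1))n^*/n$, and we let $\theta\downarrow0$.

*Regime (U).* Both $\lambda$ and $\gamma$ are bounded, so it suffices to treat subsequences along which they converge. We fix a point $(c,u)\in\mathcal K$ with $q(c,u)>\alpha$ as follows.

- In case (a), choose it so that eventually $\lambda c^2u^2+\gamma c(1-c)u^2\ge1$, and set $m=1$. This is possible because $n^*/n\to1/(1-\xi)$.
- In case (b), choose it arbitrarily, and set $m=m(c,u)<1$.

In both cases $m^2\le u^2(\lambda c^2+\gamma c(1-c)m^2)$. Equivalently,
$$2\ell na^2\le u^2\tau^2,\qquad a:=\frac m{cp},\qquad\tau^2:=\sigma^2+\frac{m^2(1-c)}{cp}=O(\sigma^2).\tag{6}$$

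Fix $B\ge2$, and condition on the counts, which satisfy $N_b=(1+o(1))cp/B$ with probability tending to one. Let $v$ be the vector of weights outside block $b$ minus its conditional mean. Its entries sum to zero. Hence $Y_b$ equals $Zv+\sigma\epsilon$ up to an $\mathcal F_b$-measurable shift, and $\psi_b$ is independent of the variables $(z_j,S_j)$ in block $b$.

Given the counts, $\|v\|^2$ is the constant
$$\omega=(1-1/B+o(1))\,m^2(1-c)/(cp).$$
The overlap $v^\top v'$ is a sum of $B-1$ independent centered hypergeometric variables, each multiplied by $(1+o(1))a^2$. A centered hypergeometric variable with $N$ draws has moment generating function at most $e^{N\vartheta^2/8}$ [16]. We may thus take $\kappa=O(pa^4)$, and (6) gives
$$\frac{n\kappa}{\sigma^4}\lesssim\frac{na^2}{\sigma^2}\cdot\frac{pa^2}{\sigma^2}=O(1/\ell).$$
Lemma 2 now yields $\|\psi_b\|^2\le(1+o_P(1))\,n/((1-1/B)\tau^2)$ for each of the $B$ blocks.

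Given $S$ and $\psi_b$, the variable $\psi_b^\top h_j$ is centered normal with variance at most $(1+o(1))a^2\|\psi_b\|^2$. Also, $\max_j\|h_j\|^2/\sigma^2=O_P(na^2/\sigma^2)=o_P(1)$. A union bound and (6) show that
$$\max_ju_j\le u/\sqrt{1-1/B}+o_P(1).$$
So Lemma 1 applies with weight bound $2a$, evidence bound $u':=u/(1-1/B)$, and $\eta\to0$. For large $B$, we have $q(c,u')>\alpha$, which proves (a). In case (b),
$$\mathcal R_\alpha\ge m(c,u)^2\big(1-\alpha/q(c,u')-o(1)\big).$$
Divide by $\lambda$, let $p\to\infty$ and then $B\to\infty$, and optimize over $(c,u)$. By (4), $m(c,u)^2/\lambda$ converges uniformly on $\mathcal K$. Hence $\mathcal R_\alpha\ge(1-o(1))\mathcal R^*$. ∎

### D. Algorithm: A Minimax FDR-Controlled Tracker

The optimal method holds the clearly active stocks. With the largest probability that FDR control permits, it spreads the remaining budget over a list of weaker candidates.

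For a batch of $n'$ days and a vector $w^\circ$ with $\mathbf 1^\top w^\circ=1$, define the residual and the *debiased weights* by
$$r:=y-Xw^\circ,\qquad\check w_j:=w_j^\circ+(x_j-\bar x)^\top r/n',$$
where $\bar x$ is the mean of all $p$ columns. For large $p$, set
$$k:=\ell^{10},\qquad\delta:=\sigma\ell^4/\sqrt n,\qquad t:=\bar\Phi^{-1}(k/p)=(1+o(1))\sqrt{2\ell}.$$
The powers of $\ell$ are chosen for the proof and are not meant for practical use. For a set $H$, we write $w_H$ for $w$ with its entries outside $H$ set to zero.

---

**Algorithm 1** Minimax FDR-controlled tracking.

1. **Input**: $\alpha,\sigma,X,y$. Split the days into batches of sizes $n_1=n_2=\lceil n/\ell\rceil$ and $n_3=n-2n_1$.
2. **Solve** least squares over $\Delta_p$ on batch 1. Debias the solution on batch 2 to obtain $\widetilde w$. Set $H:=\{j:\widetilde w_j>\delta\}$ and $\widehat{\mathcal A}:=H$.
3. **If** $|H|<k$, **do**:
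   - 3.1. Let $w^\circ$ equal $\widetilde w$ on $H$, be constant outside $H$, and sum to one. On batch 3, compute $W_j:=n_3\check w_j/\|r\|$ for $j\notin H$, and set $\mathcal C:=\{j\notin H:W_j>t\}$.
   - 3.2. With sums over $j\notin H$, compute
   $$\widehat c:=\min\Big\{1,\frac{(p^{-1}\sum W_j)^2}{(p^{-1}\sum(W_j^2-1))_++\ell^{-2}}\Big\},\qquad P:=\min\Big\{1,\frac{\alpha|\mathcal C|}{k(1-\widehat c+\ell^{-1/2})}\Big\}.$$
   - 3.3. With probability $P$, set $\widehat{\mathcal A}:=H\cup\mathcal C$.
4. **Output**: $\widehat{\mathcal A}$, replaced by $\{1\}$ if it is empty, and the Euclidean projection $\widehat w$ of $\widetilde w_H$ onto the portfolios in $\Delta_p$ supported in $\widehat{\mathcal A}$.

---

We assume case (b) for the rest of this section. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-K})$ for every fixed $K$, uniformly in $w$.

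**Lemma 3 (Least squares on the simplex).** Let $d$ be the error of least squares over $\Delta_p$ on $n'$ days, let $w\in\Delta_s$, and put $\Xi:=\sigma\|Z^\top\epsilon\|_\infty/n'$. There is a universal $C$ such that, with probability at least $1-Ce^{-n'/C}$,
$$\|d\|^2\le C(\Xi+\ell/n'),\qquad\text{and}\qquad\|d\|^2\le Cs\,\Xi^2\ \text{ if }n'\ge Cs\ell.$$

*Proof.* Since $Xd=Zd$, optimality gives $\|Zd\|^2/n'\le2\Xi\|d\|_1$. By [17, Theorem 1], with the stated probability, all $v\in\mathbb R^p$ satisfy
$$\|Zv\|/\sqrt{n'}\ge\|v\|/4-9\sqrt{\ell/n'}\,\|v\|_1.$$
The first claim follows from $\|d\|_1\le2$. The second follows from $\|d\|_1\le2\sqrt s\|d\|$, which holds because $d$ sums to zero and is nonnegative outside $\mathcal A$. ∎

**Lemma 4 (Debiased weights).** Fix $w^\circ$ and a batch with $n'\ge n/\ell$ days. Put $v:=w-w^\circ$ and $\tau^2:=\sigma^2+\|v\|^2$. There are independent standard normal $g_1,\dots,g_p$ such that w.o.p., uniformly in $w^\circ$ and $j$,
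$$|\check w_j-w_j|\lesssim\frac{\tau\ell}{\sqrt{n'}},\qquad\frac{n'\check w_j}{\|r\|}=g_j+\frac{\sqrt{n'}\,w_j}\tau+O\Big(\frac\ell{\sqrt p}+\frac{\ell(w_j+|w_j^\circ|)}\tau\Big).$$

*Proof.* Let $G:=[Z\ \epsilon]$ and $e:=(v,\sigma)/\tau$. Then $e$ is a unit vector and $r=\tau Ge$. Put $\chi:=\|Ge\|$. The matrix $G(I-ee^\top)$ is independent of $Ge$, so $G^\top r/\|r\|-\chi e$ has law $\mathcal N(0,I-ee^\top)$. Adding $\zeta e$ with an independent standard normal $\zeta$ gives a standard normal vector $g$. As $\mathbf 1^\top v=0$,
$$\frac{(x_j-\bar x)^\top r}{\|r\|}=g_j-\bar g+(\chi-\zeta)\frac{v_j}\tau,\qquad\bar g:=\frac1p\sum_{i\le p}g_i.$$
W.o.p., all of $|g_j|$, $|\zeta|$, $\sqrt p\,|\bar g|$, and $|\chi-\sqrt{n'}|$ are at most $\ell$. Substituting these bounds, $\|r\|=\tau\chi$, and $|v_j|\le\tau$ gives both claims. ∎

*Analysis of Step 2.* By (5), $1/n\lesssim\sigma^2\ell$. On batch 1, $\Xi\le2\sigma\ell/\sqrt{n_1}$ w.o.p., so Lemma 3 gives $\|d\|^2\lesssim\sigma^2\ell^3$. Lemma 4 then gives, w.o.p.,
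$$\|\widetilde w-w\|_\infty=O(\sigma\ell^3/\sqrt n)\le\delta.$$
We condition on the first two batches and assume this bound. It implies
$$H\subseteq\mathcal A,\qquad w_j\le2\delta\ \ (j\notin H),\qquad m:=\sum_{j\notin H}w_j\le2\delta s.\tag{7}$$

*Analysis of Step 3.* Suppose $|H|<k$, and let $\tau$ refer to the $w^\circ$ of Step 3.1. Put $\mu_j:=\sqrt{n_3}\,w_j/\tau\in[0,2\ell^4]$ outside $H$, and $\mu_j:=0$ on $H$. Define
$$M_i:=\frac1p\sum_j\mu_j^i,\qquad c_0:=\frac{M_1^2}{M_2+\ell^{-2}},\qquad\Lambda(\mu):=\frac{\bar\Phi(t-\mu)}{\bar\Phi(t)},\qquad\Gamma:=\frac1p\sum_j\Lambda(\mu_j)\ge1.$$
Let $\pi_0:=1-|\mathcal A|/p$. Cauchy–Schwarz gives $c_0\le1-\pi_0$.

The total weight of $w^\circ$ outside $H$ is within $k\delta$ of $m$, so $|w_j^\circ|\le3\delta$ there. Lemma 4 and $n\gtrsim p^\beta/\ell$ yield
$$W_j=g_j+\mu_j+O(p^{-\beta/3})\qquad(j\notin H).$$
The normal hazard rate is $O(t)$ on $(-\infty,t+1]$. Shifting $t$ by $O(p^{-\beta/3})$ therefore changes each $\bar\Phi(t-\mu_j)$ by a factor $1+o(1/\ell)$. Apply Bernstein's inequality to the independent exceedances of $g_j+\mu_j$ over the shifted thresholds. Since $k/\ell^2=\ell^8$, we obtain, w.o.p.,
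$$|\mathcal C|\ge(1-1/\ell)k\Gamma,\qquad|\mathcal C\setminus\mathcal A|\le(\pi_0+1/\ell)k,\qquad|\widehat c-c_0|\le1/\ell.\tag{8}$$
The last bound holds because Gaussian and chi-square tail bounds put the two averages in Step 3.2 within $O(p^{-\beta/4})$ of $M_1$ and $M_2$. It follows that
$$P\ge P_0:=\min\Big\{1,\frac{(1-1/\ell)\,\alpha\Gamma}{1-c_0+2\ell^{-1/2}}\Big\}.$$
Finally, the definition of $\mu_j$ and an expansion of $\|w-w^\circ\|^2$, using $k^2\delta^2=o(\sigma^2)$, give
$$m=\frac{\tau pM_1}{\sqrt{n_3}},\qquad1=(1+o(1))\frac{\sigma^2}{\tau^2}+\frac p{n_3}\Big(M_2-\frac p{p-|H|}M_1^2\Big).\tag{9}$$

**Lemma 5 (The candidates are dropped only if the tail is light).** Uniformly over all configurations above with $P_0<1$,
$$m^2\le(1+o(1))\,n^*/n,\qquad m^2(1-P_0)\le(1+o(1))\,\mathcal R^*.$$

*Proof.* It suffices to prove the bounds along a subsequence of any given sequence of configurations. From $P_0<1$ we get $\Gamma\le\Gamma_0:=2/\alpha$. Since $\Lambda(t)=p/(2k)$, at most $2k\Gamma_0$ of the $\mu_j$ exceed $t$. Replacing $\mu_j$ by $\mu_j':=\min\{\mu_j,t\}$ thus changes $pM_1$ and $pM_2$ by $O(\ell^{18})$. On $[0,t]$, the function $\Lambda$ is convex, and comparing normal densities on $[t,\infty)$ gives
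$$\Lambda(\mu)\ge e^{t\mu-\mu^2/2}\ge e^{t\mu/2}.\tag{10}$$

*Regime (S).* Choose $s$ indices that include all $j$ with $\mu_j>0$. Let $\bar\mu$ be the mean of $\mu_j'$ over them. Jensen's inequality and (10) give
$$t\bar\mu-\bar\mu^2/2\le L:=\log(\Gamma_0p/s).$$
Put $t_0:=\sqrt{2\ell}$. Then $t_0\mu_*-\mu_*^2/2=\log(p/s)$ and $t_0-\mu_*\ge\sqrt\beta\,t_0$. Suppose that $\bar\mu\ge(1+\eta)\mu_*$ for a fixed $\eta\in(0,\sqrt\beta)$. Since $t\mu-\mu^2/2$ increases on $[0,t]$, this would imply
$$t\bar\mu-\bar\mu^2/2\ge\log(p/s)+t_0\mu_*\big(\eta\sqrt\beta/2-o(1)\big).$$
The right side exceeds $L$, because $t_0\mu_*\ge\log(p/s)\to\infty$. Hence $pM_1\le(1+o(1))s\mu_*$.

Next, apply $x^2\le2L^2+4e^{x-L}$, valid for $x\ge0$, to $x=t\mu_j'/2$, and sum over the $s$ indices. By (10),
$$pM_2\le4s(2L^2+4)/t^2+O(\ell^{18})=O(s\mu_*^2)=o(n),$$
where the last step uses $n\ge n^*$ and $\sigma^2s\to\infty$. So (9) gives $\tau=(1+o(1))\sigma$ and $m^2\le(1+o(1))n^*/n$. The second claim follows because $\Gamma\ge1$ implies $P_0\ge\alpha-o(1)$.

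*Regime (U).* Let $U_p:=t\mu_J'$ with $J$ uniform on $\{1,\dots,p\}$. By (10), $\mathbb Ee^{U_p/2}\le\Gamma_0$. Along a subsequence, $U_p$ therefore converges in law to some $U\ge0$, with $tM_1\to\mathbb EU$ and $t^2M_2\to\mathbb EU^2$. Fatou's lemma and (10) give $\liminf\Gamma\ge\mathbb Ee^U$. Moreover, (9) becomes
$$m^2=(1+o(1))\frac{\tau^2}{\sigma^2}\lambda(tM_1)^2,\qquad\frac{\sigma^2}{\tau^2}=1-\gamma\operatorname{Var}U+o(1).\tag{11}$$
If $U=0$ almost surely, then $m^2=o(\lambda)=o(\mathcal R^*)$, and both claims hold.

Otherwise, set $c:=(\mathbb EU)^2/\mathbb EU^2$ and $u:=\mathbb EU^2/\mathbb EU$. Then $c_0\to c$, $\mathbb EU=cu$, and $\operatorname{Var}U=c(1-c)u^2$. Apply Jensen's inequality to the convex function $(e^x-1)/x$ under the size-biased law of $U$, whose mean is $u$. This gives
$$\mathbb Ee^U\ge1-c+ce^u.$$
Together with $P_0<1$, it shows that $\alpha(1-c+ce^u)\le1-c$. Hence $(c,u)\in\mathcal K$ and $P_0\ge\alpha/q(c,u)-o(1)$. By (4) and (11), $m^2=(1+o(1))\,m(c,u)^2$. Both claims now follow from (4), (5), and the definition of $\mathcal R^*$. ∎

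*Proof of Theorem 2, upper bound.* Work on the event where the bounds of Step 2 hold and, if $|H|<k$, also (8). Its complement has probability $O(p^{-A-1})$. If $H=\varnothing$, then $m=1$. Since $n^*/n\le1/(1+\xi)$, Lemma 5 then forces $P=P_0=1$, and $\mathcal C\ne\varnothing$ by (8). The replacement by $\{1\}$ in Step 4 therefore does not occur on this event.

*Validity.* By (7), all false discoveries lie in $\mathcal C$. By (8) and $c_0\le1-\pi_0$, the FDP averaged over the coin in Step 3.3 is at most
$$P\,\frac{|\mathcal C\setminus\mathcal A|}{|\mathcal C|}\le\alpha\,\frac{\pi_0+1/\ell}{\pi_0+\ell^{-1/2}-1/\ell}\le\alpha\Big(1-\frac1{2\sqrt\ell}\Big).$$
Adding the probability of the complement gives $\mathrm{FDR}\le\alpha$ for large $p$.

*Tracking error.* The projection of $w_H$ onto the portfolios supported in $\widehat{\mathcal A}\supseteq H$ is $w_H+(m/|\widehat{\mathcal A}|)\mathbf 1_{\widehat{\mathcal A}}$. Projections onto convex sets are nonexpansive, so
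$$\|\widehat w-w\|\le\frac m{|\widehat{\mathcal A}|^{1/2}}+\|\widetilde w_H-w_H\|+\|w-w_H\|\le\frac m{|\widehat{\mathcal A}|^{1/2}}+3\delta\sqrt s.$$
If $|H|\ge k$, then $m^2/|\widehat{\mathcal A}|\le m^2/k$. Otherwise, the average of $m^2/|\widehat{\mathcal A}|$ over the coin is at most $m^2(1-P_0)+2m^2/k$.

By (5), $\delta^2s^2\lesssim\ell^9\mathcal R^*$. Hence both $m^2/k$ and $\delta^2s$ are $o(\mathcal R^*)$. On the complement, $\mathrm{TE}\le2$, which contributes $O(p^{-A-1})=o(\mathcal R^*)$. Lemma 5 and Minkowski's inequality yield $\sup_w\mathbb E_w[\mathrm{TE}]\le(1+o(1))\mathcal R^*$. ∎

## IV. Tracking With and Without FDR Control

The quadratic dependence on $s$ comes from FDR control, since equally sparse portfolios can avoid it.

**Corollary 1 (Price of FDR control).** In the market model, fix $\sigma>0$, $\beta\in(0,1)$, and $\xi\in(0,1)$. Let $s=\lceil p^\beta\rceil$ and $(1+\xi)n^*\le n\le p^A$. Then
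$$\mathcal R_\alpha=(2+o(1))(1-\alpha)(1-\sqrt\beta)^2\,\frac{\sigma^2s^2\log p}n.$$
Without FDR control, a long-only, fully invested portfolio of at most $s$ stocks achieves $\sup_w\mathbb E_w[\mathrm{TE}]=O(\sigma^2s\log p/n)$.

*Proof.* The first claim is Theorem 2(b). For the second, replace the least squares solution over $\Delta_p$ by a nearest point of $\Delta_s$. This at most doubles its distance to $w$. Now apply Lemma 3, using $n\gg s\ell$ and $\mathbb E\,\Xi^2\lesssim\sigma^2\ell/n$. ∎

In this setting, FDR control multiplies the worst-case error by a factor of order at least $s$. Raising the target level helps only through the factor $1-\alpha$.

In regime (U), the threshold is at least of order $p/\log p$, however small $\nu$ is:
$$n^*\ge\kappa_\alpha\frac p{\log p},\qquad\kappa_\alpha:=\frac12\max_{0<c<1-\alpha}c(1-c)\log^2\frac{(1-\alpha)(1-c)}{\alpha c}.$$
For the level $\alpha=0.3$ used in [1], $\kappa_\alpha\approx0.43$.

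These are worst-case statements about daily tracking variance. They do not contradict the S&P 500 backtest in [1], which measures wealth along one historical path.

## V. Conclusion

In the linear model with Gaussian noise and nondegenerate returns of bounded scale, an FDR-controlled, fully invested portfolio has a worst-case tracking error that is at least quadratic in the number of constituents, up to logarithmic factors. No change to the selector or to the weighting step of [1] can avoid this. In the market model and regimes (S) and (U), the feasibility threshold and the minimax error have been determined to first order. Exact constants for heterogeneous factor loadings and for the noiseless model remain open.
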